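# Disjoint edges under the multinomial: maximal correlation and an arithmetic threshold for independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim\mathrm{Mult}(N;\frac1n,\dots,\frac1n)$, with edges $D_i=X_{i+1}-X_i$. Banić and Elezović showed that $\operatorname{Cov}(|D_1|,|D_3|)\to-1/(\pi n)$ for fixed $n\ge4$, a correlation of order $1/N$. We ask how far this near-independence extends to arbitrary functions of the signed edges inside two disjoint runs of $a$ and $b$ bins. If the standard deviation of each run total exceeds the length of the run by a factor $N^\epsilon$, the maximal correlation is
$$\bigl(1+O(N^{-\epsilon/3})\bigr)\max\Bigl\{\frac{\sqrt{(a-1)(b-1)}}{2N},\ r^N\Bigr\},$$
uniformly in $n,a,b$, with an explicit $r\le1$. For single edges and $5\le n\le N^{1-\delta}$ it is asymptotic to $1/(2N)$. When each run holds a fixed fraction of the bins, the second term is an obstruction. If the runs cover all bins, the maximal correlation equals $1$ when $\gcd(a,b)>1$, and otherwise stays near $1$ until $N$ is of order $n^4$. If one bin is left over, the threshold lies between the orders $n^{5/2}$ and $n^3$ and is set by the minimum of a binary quadratic form. We find the sharp constants at both ends, and the limiting upper tail of the threshold for a random cut.

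## 1. Introduction

Cut a uniform multinomial histogram in two, and record on each side only the differences of neighboring counts. The two records are exactly uncorrelated, and their Gaussian limits are independent. Yet with $256$ bins cut into $127+129$ and a million observations, some function of the left record has correlation above $0.98$ with some function of the right one. This paper finds the size of that dependence and the sample size at which it ends.

The question comes from the discrete total variation $d=\sum_i|D_i|$, the statistic of the comb test [2]. In computing its variance, Banić and Elezović [1, Theorem 4.6] proved that
$$\operatorname{Cov}(|D_1|,|D_3|)=-\frac1{\pi n}+O(1/N)\qquad(n\ge4\text{ fixed}),\tag{1.1}$$
and traced the constant to a joint fourth cumulant. They identify $n/N$ as the effective small parameter of their variance expansion. They also meet two congruences: a parity constraint at $n=4$, and an index-$3$ lattice with "twisted saddles" for adjacent edges [1, §§6.4, 8.2]. Our main lower bound comes from following those saddles to runs of any length. Later work treats the lattice structure of the law of $d$ [3] and its exact moments as polynomials in $1/n$ [4].

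The classical measure of dependence over all test functions is the maximal correlation $\varrho(U,V)=\sup_{f,g}\operatorname{Corr}(f(U),g(V))$; see [5]. Its tensorization [6, 7] gives the bound (2.3) below, which does not decay with $N$. The central limit theorem gives no upper bound, since $\varrho$ is only lower semicontinuous under weak convergence [8]. The effect of a fixed total on additive statistics of the counts goes back to Holst and Morris [9, 10]. We know of no earlier asymptotic formula for the maximal correlation of edges.

A *run* is a set of at least two consecutive bins. Throughout, $A$ and $B$ are disjoint runs of $a$ and $b$ bins, $c=n-a-b$, and $D_A=(D_i:i,i+1\in A)$. We write $\varrho=\varrho(D_A,D_B)$, $e(x)=e^{2\pi ix}$, and
$$S=\frac{\sqrt{(a-1)(b-1)}}{2N},\qquad \varphi_{jl}=\frac{a\,e(j/a)+b\,e(l/b)+c}{n},\qquad r=\max_{j\ne0,\ l\ne0}|\varphi_{jl}|,$$
where $(j,l)\in\mathbb Z_a\times\mathbb Z_b$. The run totals $K_A,K_B$ have standard deviations $\sigma_A,\sigma_B$, with $\sigma_A^2=Na(n-a)/n^2$. Our regime is, for a fixed $\epsilon>0$,
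$$\sigma_A\ge aN^\epsilon,\qquad \sigma_B\ge bN^\epsilon.\tag{H}$$
For large $N$ and suitable $\epsilon$, this covers fixed $n$, single edges with $n\le N^{1-\delta}$, and runs with $a,b\ge\delta n$ and $N\ge n^{2+\delta}$.

**Main results.** Under (H) we obtain a covariance formula for all pairs of test functions at once, and from it (Theorem 5.2)
$$\varrho=\bigl(1+O(N^{-\epsilon/3})\bigr)\max\{S,r^N\}.$$
For single edges this shows that the absolute value in (1.1) already achieves the fraction $1/(\pi-2)\approx0.876$ of the largest possible correlation, when $5\le n\le N^{1-\delta}$ (Corollary 7.1).

For long runs, no bound on $\varrho$ that tends to zero with $n/N$ can hold. If $a,b\ge\delta n$ and $c\le n^{1-\delta}$, then as $n\to\infty$,
$$\sup_{N\ge1}\bigl|\varrho-e^{-N/N_*}\bigr|\to0,\qquad N_*:=\frac1{\log(1/r)}.$$
The values of the threshold $N_*$ in this range are collected below (Theorems 6.1 and 6.2), with $N_0=\frac{n^2}{2\pi^2}\sqrt{ab/(cn)}$.

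| cut | threshold |
|---|---|
| $c=0$, $\gcd(a,b)>1$ | $N_*=\infty$ |
| $c=0$, $\gcd(a,b)=1$ | $N_*\sim abn^2/(2\pi^2)$ |
| $c\ge1$ | $(\frac{\sqrt3}2-o(1))N_0\le N_*\le(1+o(1))\,n^3/(8\pi^2c)$ |
| $c=1$, $a-b=o(n^{3/4})$ | $N_*\sim n^4/\bigl(8\pi^2(n+(a-b)^2)\bigr)$ |
| $c=1$, uniformly random cut | $\Pr(N_*\ge sN_0)\to3/(\pi s)$ for $s>1$ |

## 2. Preliminaries: shapes, totals and residues

Write $\|\cdot\|$ for the $L^2$ norm. We allow complex test functions, with $\operatorname{Cov}(f,g)=\mathrm Efg-\mathrm Ef\,\mathrm Eg$ and $\operatorname{Var}f=\|f-\mathrm Ef\|^2$. This leaves $\varrho$ unchanged, because a real matrix has the same operator norm over $\mathbb R$ and $\mathbb C$.

### 2.1 One run

Put $\lambda=N/n$. For the run $A$, dropping the subscript when convenient, let
$$p=\frac an,\quad q=1-p,\quad \mu=a\lambda,\quad \sigma^2=\mu q,\quad \xi=\frac{K-\mu}\sigma,\quad \kappa=\frac\sigma\mu\sqrt{\frac{a-1}2}.$$
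The *shape* $Y=(X_i-K/a)_{i\in A}$ and the edge vector $D_A$ determine each other. Since $aY_i\equiv-K\pmod a$, the *residue* $R=K\bmod a$ is a function of the edges. So is
$$h=\frac{\lambda^{-1}\sum_{i\in A}Y_i^2-(a-1)}{\sqrt{2(a-1)}}.$$

### 2.2 Two runs

Given $(K_A,K_B)$, the counts in $A$ and in $B$ are independent uniform multinomials. Hence, for $f=f(D_A)$ and $g=g(D_B)$,
$$\operatorname{Cov}(f,g)=\operatorname{Cov}\bigl(\mathrm E[f\mid K_A],\mathrm E[g\mid K_B]\bigr).\tag{2.1}$$
Also $\mathrm E\,e(jK_A/a+lK_B/b)=\varphi_{jl}^N$. Put $\tau_{jl}=(1-|\varphi_{jl}|^2)^{1/2}$. For $j\ne0$,
$$N\tau_{j0}^2=4\sigma_A^2\sin^2(\pi j/a)\ge16\sigma_A^2/a^2,\tag{2.2}$$
and similarly for $\tau_{0l}$.

The tensorization theorem [6, 7] states that $\varrho((U_i)_i,(V_i)_i)=\max_i\varrho(U_i,V_i)$ for independent pairs $(U_i,V_i)$. Applied to the indicators that the $i$-th observation lies in $A$ and in $B$, it gives, with (2.1),
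$$\varrho\le\varrho(K_A,K_B)=\varrho_0:=\sqrt{\frac{ab}{(n-a)(n-b)}}.\tag{2.3}$$
Direct computation gives $\operatorname{Cov}(\xi_A,\xi_B)=-\varrho_0$ and $\kappa_A\kappa_B\varrho_0=S$.

## 3. Exact lower bounds: the smooth and lattice mechanisms

The edges of a run carry information about its total through the spread $h$ and through the residue $R$. Each gives a lower bound valid for every $N\ge1$.

**Proposition 3.1 (Smooth mechanism).** We have $\mathrm E[h\mid K]=\kappa\xi$ and $\operatorname{Var}(h\mid K)=K(K-1)/\mu^2$. Consequently
$$\mathrm Eh=0,\qquad\|h\|^2=1-\frac1N+\kappa^2,\qquad\operatorname{Cov}(h_A,h_B)=-S.$$

*Proof.* Given $K=k$, we have $\sum Y_i^2=k+2C-k^2/a$, where $C$ counts the pairs of observations sharing a bin of $A$. The $\binom k2$ indicators in $C$ are pairwise independent with mean $1/a$. So $\sum Y_i^2$ has conditional mean $k(a-1)/a$ and conditional variance $2k(k-1)(a-1)/a^2$. The remaining claims follow from (2.1) and $\mathrm EK(K-1)=\mu^2(1-1/N)$. ∎

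**Proposition 3.2 (Lattice mechanism).** We have
$$\varrho\ge r^N-e^{-8\sigma_A^2/a^2}\qquad\text{and}\qquad\varrho\ge1-4(1-r^2)\max\{N,n^2/16\}.$$

*Proof.* Choose $(j,l)$ attaining $r$. The functions $f=e(jK_A/a)$ and $g=e(lK_B/b)$ depend only on $D_A$ and $D_B$. They have variance at most $1$ and covariance $\varphi_{jl}^N-\varphi_{j0}^N\varphi_{0l}^N$. The first bound follows from (2.2).

For the second, assume by symmetry that $a\le n/2$. Multiply $\bar g$ by a unimodular constant to obtain $g'$ with $\mathrm Ef\overline{g'}=r^N$. Then
$$2N(1-r^2)\ge2(1-r^N)=\|f-g'\|^2\ge\operatorname{Var}(f-g')\ge(1-\varrho)\operatorname{Var}f.$$
By (2.2), $\tau_{j0}^2\ge16/n^2$. Hence $\operatorname{Var}f=1-(1-\tau_{j0}^2)^N\ge\frac12\min\{1,16N/n^2\}$. ∎

## 4. One run: localization and conditional expansion

We now show that under (H) there is no third mechanism. In this section and the next, $N$ is large, constants depend only on $\epsilon$, and
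$$L=(\log N)^2,\qquad\eta=N^{-\epsilon/3},\qquad m=\lceil10/\epsilon\rceil.$$
A quantity is *negligible* if it is $O_C(N^{-C})$ for every $C$.

Condition (H) gives $\lambda q\ge aN^{2\epsilon}$, and so $n\le N$. With $\theta=\sigma/\lambda$ it also gives
$$\theta\le\sqrt{a/\lambda}\le N^{-\epsilon},\qquad\kappa\asymp\theta/\sqrt a,\qquad\kappa^2\ge1/(2N).$$
Both $\mu$ and $N-\mu$ are at least $\sigma^2$. Thus the window $|k-\mu|\le L\sigma$ lies in $[\mu/2,2\mu]\cap[0,N]$.

By Bernstein's inequality, $\Pr(|\xi|>L)$ is negligible. By (2.2) and Fourier inversion, $a\Pr(R=x)-1$ is negligible for every $x$. In particular, negligible probabilities stay negligible after conditioning on $R$. We also use the crude bounds $|\xi|\le N$ and $|h|\le N^2$.

### 4.1 Localization

A test function of norm one may live on a very rare event, so tail probabilities alone are not enough. Let $\mathcal Y$ be the set of possible shapes with $\max_i|y_i|\le L\sqrt{2\lambda}$.

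**Lemma 4.1 (Localization in operator norm).** The probability $\Pr(|\xi|>L\mid Y=y)$ is negligible, uniformly in $y\in\mathcal Y$. Uniformly over $f=f(Y)$ with $\|f\|\le1$, so is
$$\bigl\|\mathrm E[f\mid K]-\mathbf 1_{|\xi|\le L}\,\mathrm E[f\mathbf 1_{Y\in\mathcal Y}\mid K]\bigr\|.$$

*Proof.* Let $\mathcal E$ be the event $\max_i|Y_i|\le L\sqrt{\max\{2\lambda,K/a\}}$. It contains $\{Y\in\mathcal Y\}$ and agrees with it when $|\xi|\le L$. Bernstein's inequality for $\mathrm{Bin}(k,1/a)$ gives $\Pr(\mathcal E^c\mid K=k)\le2ae^{-L^2/3}$ for every $k$. We claim that for every shape $y$,
$$\Pr(\mathcal E,\ |\xi|>L\mid Y=y)\le(N+1)e^{-L/3}.\tag{4.1}$$

This gives the first assertion. The difference in the second equals $\mathrm E[f\mathbf 1_{\mathcal E^c}\mid K]+\mathrm E[f\mathbf 1_{\mathcal E,|\xi|>L}\mid K]$. The first summand has squared norm at most $\max_k\Pr(\mathcal E^c\mid K=k)$, by Cauchy–Schwarz. The second has squared norm at most $\mathrm E[|f|^2\mathbf 1_{\mathcal E,|\xi|>L}]$, which is negligible by (4.1).

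To prove (4.1), put $P(k)=\Pr(Y=y,K=k)$. The multinomial mass function gives
$$\frac{P(k')}{P(k'-a)}=\frac{(N-k'+1)\cdots(N-k'+a)}{(n-a)^a\prod_i(k'/a+y_i)}.\tag{4.2}$$
We compare this with powers of the decreasing function
$$G(x)=\frac{(N-x)a}{(n-a)x}=1+\frac{\mu-x}{qx}.$$
Let $\nu=\lceil\sigma/a\rceil$, so that $\sigma\le\nu a\le2\sigma$. Fix $k$ with $P(k)>0$ such that $(y,k)$ satisfies $\mathcal E$.

*Lower tail: $k<\mu-L\sigma$.* Take $k'=k+a,\dots,k+\nu a$. Since $\sum y_i=0$, the AM–GM inequality bounds (4.2) below by $G(k')^a\ge(1+(L-2)/\sigma)^a$. Hence $P(k+\nu a)\ge e^{L/2}P(k)$.

*Upper tail: $k>\mu+L\sigma$.* Take $k'=k,k-a,\dots,k-(\nu-1)a$. Then $k'/a\ge\lambda$ and $|y_i|\le L\sqrt{2k'/a}$. The inequality $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$ gives
$$\prod_i(k'/a+y_i)\ge(k'/a)^ae^{-2aL^2/\lambda}.$$
So (4.2) is at most $G(k'-a)^ae^{2aL^2/\lambda}$, and $G(k'-a)\le1-(L-2)/(2\sigma)$. Therefore
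$$P(k)\le e^{-(L-2)/2+4L^2\theta}P(k-\nu a)\le e^{-L/3}P(k-\nu a).$$

In both cases $P(k)\le e^{-L/3}\Pr(Y=y)$. Summing over $k$ proves (4.1). ∎

### 4.2 The conditional expansion

Write $\hat f(j)=\mathrm E[f\,e(-jK/a)]$, and let $|\cdot|_2$ be the Euclidean norm on $\mathbb C^{\mathbb Z_a}$.

**Lemma 4.2 (Polynomials with periodic coefficients).** If $f=f(Y)$ and $\|f\|\le1$, then, with an error of norm $O(N^{-4})$,
$$\mathrm E[f\mid K]=\sum_{s=0}^m\sum_{j\in\mathbb Z_a}\alpha_s(j)\,\xi^se(jK/a),$$
where
$$|\alpha_0-\hat f|_2=O(\eta),\qquad|\alpha_1|_2=O(\kappa),\qquad\alpha_1(0)=\kappa\bigl(\mathrm E[fh]+O(\eta)\bigr),$$
and $|\alpha_s|_2=O(\eta\kappa)$ for $s\ge2$.

*Proof. Step 1 (analytic interpolation).* For $y\in\mathcal Y$ and complex $v$ with $|v-\lambda|\le\lambda/2$, put
$$\Theta_y(v)=\log\Gamma(av+1)-av\log a-\sum_i\log\Gamma(v+y_i+1).$$
If $k$ lies in the window and has the residue determined by $y$, then $\Pr(Y=y\mid K=k)=e^{\Theta_y(k/a)}$. We use $(\log\Gamma)'(x+1)=\log x+\frac1{2x}+O(|x|^{-2})$ for $\operatorname{Re}x\ge1$. Together with $\sum y_i=0$, it gives
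$$\Theta_y'(v)=\frac{\sum y_i^2}{2v^2}-\frac{a-1}{2v}+O(aL^3\lambda^{-3/2}).$$

For $|z|\le T:=N^{\epsilon/2}$, set $W_y(z)=\exp\{\Theta_y(\lambda+\sigma z/a)-\Theta_y(\lambda)\}$. Replacing $v$ by $\lambda$ in the two main terms, we get
$$(\log W_y)'(z)=\kappa h(y)+O\bigl(\kappa^2L^2T+\kappa L^3\sqrt{a/\lambda}\bigr)=\kappa\bigl(h(y)+O(\eta)\bigr).$$
On $\mathcal Y$ we have $|h|\le2\sqrt aL^2$, so $\kappa(1+|h|)T=O(\theta L^2T)=O(\eta)$. Thus $W_y=1+O(\eta)$ for $|z|\le T$, and
$$W_y(z)=1+\kappa hz+O\bigl(\eta\kappa(1+|h|)\bigr)\qquad(|z|\le1).$$
Write $W_y(z)=\sum_sw_s(y)z^s$, with $w_0=1$. Cauchy's estimate on the unit circle gives
$$w_1-\kappa h=O\bigl(\eta\kappa(1+|h|)\bigr),\qquad w_s=O\bigl(\eta\kappa(1+|h|)\bigr)\quad(s\ge2).\tag{4.3}$$
On the circle of radius $T$ it gives $|w_s|\le2T^{-s}$. So truncation after degree $m$ costs $O(N^{-4})$ for $|z|\le L$.

*Step 2 (normalization).* Let $y\in\mathcal Y$ have residue $x$. Summing over the window,
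$$\Pr(Y=y,\ |\xi|\le L)=e^{\Theta_y(\lambda)}(1+O(\eta))\Pr(R=x,\ |\xi|\le L).$$
By Lemma 4.1, $e^{\Theta_y(\lambda)}=\zeta(y)\Pr(Y=y\mid R=x)$ with $\zeta=1+O(\eta)$. Define
$$F_s(R)=\mathrm E[f\,\mathbf 1_{Y\in\mathcal Y}\,\zeta w_s\mid R].$$
On $\{|\xi|\le L\}$ we then have
$$\mathrm E[f\mathbf 1_{Y\in\mathcal Y}\mid K]=\sum_{s\le m}F_s(R)\xi^s+O\bigl(N^{-4}\,\mathrm E[\,|f|\mid R]\bigr).$$

*Step 3 (the coefficients).* By Proposition 3.1, $\mathrm E[h^2\mid K]\le5$ on the window. Hence $\mathrm E[h^2\mid R]=O(1)$ uniformly. Also $\Pr(Y\notin\mathcal Y\mid R)$ is negligible. Conditional Cauchy–Schwarz and (4.3) give
$$\|F_0-\mathrm E[f\mid R]\|=O(\eta),\qquad\|F_1-\kappa\mathrm E[fh\mid R]\|=O(\eta\kappa),$$
together with $\|F_1\|=O(\kappa)$ and $\|F_s\|=O(\eta\kappa)$ for $s\ge2$.

In particular $\max|F_s|=O(\sqrt a)$. So the restriction to $|\xi|\le L$ can be removed from the polynomial at negligible cost, and Lemma 4.1 gives the expansion. Finally write $F_s(x)=\sum_j\alpha_s(j)e(jx/a)$. Since $R$ is uniform up to a negligible error, Parseval's identity gives the stated bounds. ∎

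## 5. Synthesis of the covariance formula

It remains to pair the expansions for the two runs. For $s,t\le m$ let
$$M^{st}_{jl}=\operatorname{Cov}\bigl(\xi_A^se(jK_A/a),\ \xi_B^te(lK_B/b)\bigr).$$
Call $(j,l)\ne(0,0)$ *resonant* if $N\tau_{jl}^2\le L$.

**Lemma 5.1 (Resonances form a matching).** Assume (H).

1. A resonant pair has $j\ne0$ and $l\ne0$. Two distinct resonant pairs differ in both coordinates.
2. If $(j,l)\ne(0,0)$ is not resonant, then $M^{st}_{jl}$ and $\varphi_{jl}^N$ are negligible.
3. If $(j,l)$ is resonant, then up to negligible errors $M^{00}_{jl}=\varphi_{jl}^N$ and $M^{st}_{jl}=O(L^mr^N)$.
4. $M^{st}_{00}$ vanishes if $st=0$, equals $-\varrho_0$ if $s=t=1$, and is always $O(\varrho_0)$.

*Proof.* Let $\omega_i$ equal $e(j/a)$, $e(l/b)$ or $1$, according as the $i$-th observation lies in $A$, in $B$ or in neither. Then $\tau_{jl}=2^{-1/2}\|\omega_1\bar\omega_2-1\|$, so $\tau$ is even and subadditive on $\mathbb Z_a\times\mathbb Z_b$. By (2.2) and (H), a nonzero pair with a zero coordinate has $N\tau^2\ge16N^{2\epsilon}>4L$. Such a pair is neither resonant nor a difference of two resonant pairs. This proves (1).

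Write $\xi_A=\sum_iu_i$ and $\xi_B=\sum_iu_i'$ as sums over the observations. The summands are centered, bounded by $1$, and of variance $1/N$. For $s+t\le2m$, expand $\mathrm E[\xi_A^s\xi_B^t\prod_i\omega_i]$. Group the terms by the partition of the $s+t$ factors that records which factors use the same observation.

A partition with $k$ blocks contributes at most $|\varphi_{jl}|^{N-k}$ times one factor for each block. A singleton gives $N|\mathrm Eu_1\omega_1|$ or $N|\mathrm Eu_1'\omega_1|$, which is at most $\sqrt N\tau_{jl}$ by Cauchy–Schwarz. A larger block gives at most $1$. Hence
$$\bigl|\mathrm E[\xi_A^s\xi_B^t\,e(jK_A/a+lK_B/b)]\bigr|\le C|\varphi_{jl}|^{N-2m}\bigl(1+\sqrt N\tau_{jl}\bigr)^{2m}.\tag{5.1}$$

If $N\tau_{jl}^2>L$, the right side is $O(N^me^{-L/3})$, which is negligible. Applied to $(j,0)$ or $(0,l)$, this shows that the product of means in $M^{st}_{jl}$ is negligible whenever $(j,l)\neq(0,0)$. Parts (2) and (3) follow. At $(0,0)$, (5.1) bounds the moments of $\xi_A,\xi_B$ up to order $2m$, and (2.3) gives (4). ∎

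**Theorem 5.2 (Covariance formula and maximal correlation).** Assume (H), with $N$ large in terms of $\epsilon$. If $f=f(D_A)$ and $g=g(D_B)$ have mean zero and norm one, then
$$\mathrm Efg=-S\,\mathrm E[fh_A]\,\mathrm E[gh_B]+\sum_{j\ne0,\ l\ne0}\varphi_{jl}^N\hat f(j)\hat g(l)+O\bigl(N^{-\epsilon/3}(S+r^N)\bigr).\tag{5.2}$$
Moreover,
$$\varrho=\bigl(1+O(N^{-\epsilon/3})\bigr)\max\{S,r^N\}.$$
The constants depend only on $\epsilon$.

*Proof. Step 1 (the formula).* Let $\alpha_s$ and $\beta_t$ be the coefficients of $f$ and $g$ in Lemma 4.2. By (2.1),
$$\mathrm Efg=\sum_{s,t\le m}\sum_{j,l}\alpha_s(j)\beta_t(l)M^{st}_{jl}+O(N^{-4}).$$
Since $S\ge1/(2N)$, this error and all negligible terms are $O(\eta S)$.

By Lemma 5.1(4) and $\kappa_A\kappa_B\varrho_0=S$, the terms with $(j,l)=(0,0)$ sum to
$$-S\,\mathrm E[fh_A]\,\mathrm E[gh_B]+O(\eta S).$$
Among the other pairs only the resonant ones matter. They form a matching, so for fixed $(s,t)$ Cauchy–Schwarz bounds their sum by $O(L^mr^N|\alpha_s|_2|\beta_t|_2)$. This is $O(\eta r^N)$ if $s+t\ge1$. If $s=t=0$, the entries are $\varphi_{jl}^N$, and the same argument lets us replace $\alpha_0,\beta_0$ by $\hat f,\hat g$ at cost $O(\eta r^N)$. This proves (5.2).

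*Step 2 (the norm).* The characters $e(jK_A/a)$ are orthonormal up to negligible errors. By Proposition 3.1, $\|h_A\|=1+O(\eta)$, and the projection of $h_A$ on their span has norm at most $\kappa_A$. Therefore
$$|\mathrm E[fh_A]|^2+|\hat f|_2^2\le1+O(\eta),$$
and likewise for $g$. By Lemma 5.1(1) and (2), the main terms of (5.2) are bounded, up to a negligible error, by
$$S\,|\mathrm E[fh_A]|\,|\mathrm E[gh_B]|+r^N|\hat f|_2|\hat g|_2\le(1+O(\eta))\max\{S,r^N\}.$$
Propositions 3.1 and 3.2 give the matching lower bound. ∎

## 6. The threshold for long runs

Fix $\delta>0$ and call the runs *long* if $a,b\ge\delta n$ and $c\le n^{1-\delta}$. Limits in this section are taken as $n\to\infty$, uniformly over long runs. Recall that $r^N=e^{-N/N_*}$.

### 6.1 Reduction to a quadratic form

That short dual vectors control the equidistribution of a Gaussian modulo a lattice is a familiar principle, formalized by the smoothing parameter of [11]. Here it appears for $(K_A,K_B)$ modulo $a\mathbb Z\times b\mathbb Z$. For $c\ge1$ define
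$$Q(j,l)=ab\Bigl(\frac ja-\frac lb\Bigr)^2+\frac{cj^2}a+\frac{cl^2}b,\qquad Q_*=\min_{\mathbb Z^2\setminus\{0\}}Q.$$
With $w=j+l$ and $x=a/(a+b)$, completing the square gives
$$Q=\Delta\Bigl(yw^2+\frac{(j-wx)^2}y\Bigr),\qquad\Delta=\sqrt{\frac{cn}{ab}},\quad y=\sqrt{\frac{cx(1-x)}n}.\tag{6.1}$$
Thus $Q$ has determinant $\Delta^2$. We use two classical facts about positive binary forms: Hermite's bound $Q_*\le2\Delta/\sqrt3$, and $Q(u)Q(v)\ge\Delta^2$ for linearly independent $u,v\in\mathbb Z^2$.

**Theorem 6.1 (Threshold and profile).** For long runs the following hold.

1. If $c=0$ and $\gcd(a,b)>1$, then $r=1$, and $\varrho=1$ for every $N$.
2. If $c=0$ and $\gcd(a,b)=1$, then $N_*\sim abn^2/(2\pi^2)$.
3. If $c\ge1$, then $N_*\sim n^2/(2\pi^2Q_*)$.

In all three cases, $\sup_{N\ge1}|\varrho-e^{-N/N_*}|\to0$.

*Proof.* Expanding $|\varphi_{jl}|^2$ gives
$$\tau_{jl}^2=\frac4{n^2}\Bigl[ab\sin^2\pi\Bigl(\frac ja-\frac lb\Bigr)+ac\sin^2\frac{\pi j}a+bc\sin^2\frac{\pi l}b\Bigr].\tag{6.2}$$

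*No bin left over.* If $a$ and $b$ have a common divisor $k>1$, the pair $(a/k,b/k)$ gives $r=1$. Then $\varrho=1$ by Proposition 3.2. If they are coprime, the least distance from $j/a-l/b$ to $\mathbb Z$ over nonzero pairs is $1/(ab)$. It is attained when $jb-la=1$, which makes both residues nonzero. Hence
$$1-r^2=\frac{4ab}{n^2}\sin^2\frac\pi{ab},\tag{6.3}$$
and (2) follows from $N_*\sim2/(1-r^2)$.

*At least one bin left over.* Hermite's bound gives $Q_*=O(\sqrt{c/n})\to0$. A nonzero vector with $jl\le0$ has $Q\ge\min\{a/b,b/a\}\ge\delta$. So a minimizer has $jl>0$. It also has $j^2\le aQ_*<a$ and $l^2<b$. Both its residues are therefore nonzero, and (6.2) gives $1-r^2\le4\pi^2Q_*/n^2$.

Conversely, let $(j,l)$ attain $r$, with $|j|\le a/2$ and $|l|\le b/2$. The bound just proved and (6.2) force $j/a\to0$ and $l/b\to0$. Then $1-r^2\sim4\pi^2Q(j,l)/n^2$, and $Q(j,l)\ge Q_*$. This proves (3).

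*The profile.* In every case $1-r^2=O(n^{-2-\delta/2})$. For $N\le n^{2+\delta/4}$, both $r^N$ and $\varrho$ are $1-O(n^{-\delta/4})$, the latter by Proposition 3.2. For larger $N$, condition (H) holds with some $\epsilon(\delta)>0$, and $S\le n/N\to0$. Theorem 5.2 then applies. ∎

For the example of the introduction, take $n=256$, $a=127$, $b=129$. Formula (6.3) gives $1-r^2\approx3.68\cdot10^{-8}$ and $N_*\approx5.4\cdot10^7$. At $N=10^6$, Proposition 3.2 gives $\varrho>0.98$, although $S<10^{-4}$.

### 6.2 Extremal and random cuts

Recall $N_0=n^2/(2\pi^2\Delta)$, which has order $n^{5/2}c^{-1/2}$ for long runs.

**Theorem 6.2 (Range of the threshold).** For long runs with $c\ge1$,
$$\Bigl(\frac{\sqrt3}2-o(1)\Bigr)N_0\le N_*\le(1+o(1))\frac{n^3}{8\pi^2c}.\tag{6.4}$$
For $c=1$ the following also hold.

1. If $a-b=o(n^{3/4})$, then $N_*\sim n^4/\bigl(8\pi^2(n+(a-b)^2)\bigr)$.
2. Along a sequence of cuts with $a/n\to\frac12$, we have $N_*/N_0\to\sqrt3/2$.
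3. If $a$ is uniform on $\{2,\dots,n-3\}$, then $\Pr(N_*\ge sN_0)\to3/(\pi s)$ for each $s>1$.

In particular, both constants in (6.4) are sharp, and for $c=1$ every order $n^\gamma$ with $\frac52\le\gamma\le3$ occurs.

*Proof.* The lower bound in (6.4) is Hermite's bound. A minimizer of $Q$ has $jl>0$, hence $|w|\ge2$. By (6.1), $Q_*\ge4\Delta y=4c/(a+b)$, which gives the upper bound.

*Nearly equal runs.* In (1) we have $Q(1,1)\sim4(n+(a-b)^2)/n^2=o(\Delta)$. Every vector independent of $(1,1)$ has $Q\ge\Delta^2/Q(1,1)>Q(1,1)$. So $Q_*=Q(1,1)$.

*The hexagonal cut.* For $z$ in the upper half-plane let
$$\Lambda(z)=\min_{(j,w)\in\mathbb Z^2\setminus\{0\}}\frac{|j-wz|^2}{\operatorname{Im}z}.$$
By (6.1) and Theorem 6.1, $N_*/N_0\sim1/\Lambda(x+iy)$. The function $\Lambda$ is $\mathrm{SL}_2(\mathbb Z)$-invariant and equals $2/\sqrt3$ at $\omega=e^{i\pi/3}$. It therefore has this value at
$$z_k=\frac{k\omega+1}{(2k-1)\omega+2}=x_k+iy_k,$$
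where $x_k\to\frac12$ and $y_k\to0$. Take $n=\lfloor x_k(1-x_k)/y_k^2\rfloor$ and $a=\lfloor(n-1)x_k\rfloor$. Then $z=x+iy$ satisfies $|z-z_k|=o(y_k)$. Since $|j-wz_k|\ge|w|y_k$, we get $\Lambda(z)\sim\Lambda(z_k)$. This proves (2).

*The random cut.* Fix $t<1$ and an interval $I\subset[\delta,1-\delta]$. First hold $y\asymp n^{-1/2}$ constant. The set $\{x:\Lambda(x+iy)\le t\}$ is the union of the intervals
$$\Bigl|x-\frac jw\Bigr|\le\frac{\sqrt{y(t-yw^2)}}w,\qquad\gcd(j,w)=1,\quad1\le w\le\sqrt{t/y}.$$
They are disjoint because $t<1$. The number of reduced fractions in $I$ with denominator $w$ is $|I|\phi(w)+O(\sqrt w)$, where $\phi$ is Euler's function. The mean value of $\phi(w)/w$ is $6/\pi^2$. By partial summation, the total length inside $I$ tends to
$$|I|\,\frac6{\pi^2}\int_0^{\sqrt t}2\sqrt{t-u^2}\,du=\frac{3t}\pi|I|.$$
There are $O(\sqrt n)$ intervals, so replacing length by counting on the grid $x=a/(n-1)$ costs $O(n^{-1/2})$.

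The true $y$ varies over $I$ by a factor $1+O_\delta(|I|)$, which changes $\Lambda$ by at most the same factor. Partition $[\delta,1-\delta]$ into short intervals. Let $n\to\infty$, then let the mesh and finally $\delta$ tend to zero. Taking $t=1/s$ proves (3). ∎

The value $3t/\pi$ is the one that Siegel's mean value theorem [12] gives for the squared shortest vector of a random unimodular planar lattice.

## 7. The shortest runs ($a=b=2$)

We return to the setting of (1.1). Here $r=|1-8/n|$ and $h_A=(D_1^2-2\lambda)/(2\sqrt2\lambda)$. At $n=4$ we have $r=\varrho=1$, which is the parity constraint noted in [1].

**Corollary 7.1 (Two disjoint edges).** For all $n\ge4$ and $N\ge1$,
$$\varrho(D_1,D_3)\ge\frac2{4N+n-6}.$$
For fixed $\delta>0$ and $N\to\infty$, uniformly in $5\le n\le N^{1-\delta}$, we have $\varrho(D_1,D_3)\sim1/(2N)$. In the same range, uniformly over $f=f(D_1)$ and $g=g(D_3)$,
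$$\operatorname{Cov}(f,g)=-\frac{\operatorname{Cov}(f,D_1^2)\operatorname{Cov}(g,D_3^2)}{16N\lambda^2}+o\Bigl(\frac{\sqrt{\operatorname{Var}f\operatorname{Var}g}}N\Bigr).$$

*Proof.* The lower bound is Proposition 3.1 with $\kappa^2=(n-2)/(4N)$. In the stated range (H) holds, and $r^N\le\max\{(3/5)^N,e^{-8N/n}\}$ is negligible. Apply Theorem 5.2. ∎

For the absolute value, the central limit theorem with convergence of moments gives $\operatorname{Cov}(|D_1|,D_1^2)\sim4\lambda^{3/2}/\sqrt\pi$ and $\operatorname{Var}|D_1|\sim2\lambda(1-2/\pi)$. The corollary then returns the constant $-1/(\pi n)$ of (1.1), and
$$\frac{|\operatorname{Corr}(|D_1|,|D_3|)|}{\varrho(D_1,D_3)}\to\frac1{\pi-2}.$$

## Conclusion

Under (H), the dependence between the edges of two disjoint runs has two leading parts. One has rank one and size $S$, and it produces the disjoint covariance of [1]. The other is carried by the run totals modulo the run lengths. It is negligible for single edges with $n\ge5$. For long runs it keeps the maximal correlation near $1$ far beyond $N\asymp n$: with one bin left over, no such cut brings the threshold below order $n^{5/2}$.

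The upper bounds apply in particular to functions of the absolute edges, while the threshold lower bounds use the signs. One obstruction survives without them. If $c=0$ and $a,b$ are even, the absolute edges of either run determine the parity of $K_A$, so their maximal correlation is $1$. The threshold for absolute edges in the remaining cases is left open.
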